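# Polynomial-Time Online Learning to Rank with Adversarial Click Bias and Smoothed Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Learning to Rank (OLTR) methods that assume no click model, such as Pairwise Differentiable Gradient Descent (PDGD), extract from clicks a pairwise signal of correct sign and unknown strength. We ask when a ranker can be learned efficiently from such a signal. An adaptive adversary multiplies every relevance difference by any factor in $[\kappa,1/\kappa]$. For each query it also picks a new distribution, from which the candidates are drawn independently. We require these distributions to have density at most $M$ with respect to an arbitrary, unknown base distribution.

For relevance that is linear in $d$ bounded features, we give a polynomial-time method with pairwise regret $\tilde O(\kappa^{-3}d^{3/8}M^{1/8}T^{7/8})$ over $T$ queries, for any number $L\ge2$ of candidates. Thus $M\le T^{1-\delta}$ suffices for every $\delta>0$. Every sequence of $T$ distributions has $M\le T$, and we show that covering $M=T$ would learn large-margin halfspaces with Massart noise to optimal error, which is believed to be intractable.

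A second method handles non-linear models and graded, query-specific relevance. It applies to any model class that has an online learner for linear rewards and contains a model that orders each query correctly with a margin. It reaches any target average regret once the numbers of queries and of candidates per query are polynomially large.

## 1 Introduction

Search engines and recommender systems order documents with models that must generalize to queries they have never seen. OLTR fits these models to clicks while the system is running. Clicks are plentiful, but they depend on position, on trust in the system and on the user's patience, and all of these change from one query to the next.

Oosterhuis and de Rijke [1] showed that a method can use clicks without modelling any of this. Their PDGD algorithm weighs each displayed ranking against the same ranking with one pair reversed. They prove that the expected update gives every document pair a weight with the sign of the user's preference. They leave regret bounds to future work, and note that the sizes of the weights vary between pairs.

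Two obstacles separate this guarantee from a regret bound:

1. A signal of correct sign and varying strength is a form of Massart noise. Under such noise, finding a best linear classifier is believed to be computationally hard [10, 11].
2. Each query brings its own candidates and its own user, and may never return. Noise cannot be averaged out within a query. Averaging across queries is confounded, since user behavior may be correlated with the features.

We overcome both obstacles under a smoothness condition on the queries, with *Tie-and-Transfer Gradient Descent* (TTGD). It builds on a property of PDGD, whose weights are largest on pairs that the model scores almost equally. TTGD takes gradient steps only on such ties. This need not yield a good ranker, but it yields a model whose ties, *within each query*, are true ties. Each query then collapses to a few groups of documents whose order is unknown. The second step decides when feedback on the groups of one query may be transferred to another. Smoothness forces such transfers to be frequent, although the method never estimates a density.

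We answer three research questions:

- **RQ1** Can a polynomial-time method achieve sublinear regret for linear relevance when both the strength of the click signal and the smoothed queries are adversarial?
- **RQ2** Can non-linear models be learned under the same conditions, from relevance grades that are only comparable within a query?
- **RQ3** How much smoothness is needed?

The answers are Theorem 1, Theorem 2 and Proposition 10. The work is theoretical, and it concerns TTGD rather than the original PDGD update.

## 2 Related Work

### 2.1 Online learning to rank

Feature-based OLTR without a click model began with Dueling Bandit Gradient Descent [2]. PDGD outperforms it in experiments [1, 3], and the scope of PDGD's unbiasedness is discussed by Ai et al. [4].

Efficient methods with regret bounds make stronger assumptions than a correct sign. TopRank [5] allows a general click model but treats one fixed query. RecurRank [6] uses linear features, with a fixed item set and a stationary model that factors into examination and attractiveness. PairRank [7] allows changing queries, but assumes that inferred preferences follow a logistic model of the feature difference. These methods have better rates in $T$ than ours. None allows the signal to be rescaled adversarially from query to query.

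### 2.2 Learning from signals of correct sign

For halfspaces with Massart noise of rate at most $\eta$, polynomial-time algorithms reach error $\eta+\varepsilon$ [9, 10], which can be far above the optimum. Reaching the optimum is hard for statistical-query algorithms [10, 12], and hard in general if Learning with Errors is subexponentially hard [11].

The closest work to ours is by Diakonikolas et al. [13]. They study contextual bandits whose mean rewards are ordered by a linear score. For arbitrary contexts with a margin, their efficient algorithm improves on a random action, but it does not guarantee vanishing regret against the best action.

The optimum is attainable under geometric conditions on a fixed feature distribution, such as log-concavity, by concentrating on points near the decision boundary [14]. Ge et al. [15] apply results of this kind to pairwise comparisons. Our updates on ties are a version of that localization idea. The Isotron [16] needs no geometric conditions, but requires a single link function shared by all examples.

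### 2.3 Smoothed adversaries and beyond

Adversaries with bounded density are a standard model in online learning [17, 18], and the case of an unknown base distribution is studied by Block et al. [19]. This form of smoothness does not make Massart classification tractable, because the hard instances are i.i.d. and so have $M=1$. Our contribution is that it does make ranking tractable, with one comparison per query.

We use several known tools: the perceptron argument, the elliptical potential [20], online gambling [21], QuickSort on tournaments [22] and sleeping experts [23]. Nearest-neighbor rules have been analyzed against smoothed sequences in a fixed metric [24]; our metric is learned from ties. Our transfer test is related to classifier-based distances in domain adaptation [25].

## 3 Method

Section 3.1 defines the setting, Section 3.2 describes TTGD for linear models, and Section 3.3 bounds its regret. Table 1 collects the notation. All sets and suprema are assumed measurable.

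**Table 1: Main notation.**

| Notation | Description |
|---|---|
| $x\in X$ | features of a query-document pair |
| $T$, $L$ | number of queries, and of candidates per query |
| $D_t$, $r_t$ | candidate distribution and relevance function of query $t$ |
| $\Delta f$ | the difference $f(x)-f(x')$ on a pair $(x,x')$ |
| $\nu$, $M$ | base distribution and density bound |
| $\kappa\in(0,1]$ | bound on the distortion of the click signal |
| $(a)_+$, $(a)_-$ | $\max(a,0)$ and $\max(-a,0)$ |

### 3.1 Rankings, probes and regret

In round $t$, an adversary who has seen the whole past chooses a distribution $D_t$ on $X$ and a relevance function $r_t:X\to[0,1]$. The method receives $L\ge2$ candidates $x_1,\dots,x_L$, drawn independently from $D_t$, and outputs a ranking $R^t$ of them. It sees neither $D_t$ nor $r_t$. Loss and regret are

$$\mathrm{loss}_t(R)=\frac1{L^2}\sum_{i<j}\big(r_t(R_j)-r_t(R_i)\big)_+,\qquad \mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\mathrm{loss}_t(R^t).$$

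The ideal ranking has loss $0$, and every ranking has loss at most $1/2$.

Once per round, the method may *probe* a pair $(x,x')$ of candidates. It shows them at the top two ranks in random order and computes an outcome $y\in[-1,1]$ from the clicks. Probing a candidate against itself returns $0$. Our methods learn from probes only.

On rounds without a probe they build a tournament on the candidates, where $i\to j$ means that $i$ should precede $j$. They then sort it by QuickSort with uniformly random pivots. The loss of a tournament is $L^{-2}\sum_{i\to j}(r_t(x_j)-r_t(x_i))_+$. The next fact is essentially due to Ailon and Mohri [22].

**Fact A.** *The expected loss of the sorted ranking equals the loss of the tournament.*

*Proof.* QuickSort reverses an arc exactly when the arc lies in a directed triangle whose third vertex becomes the pivot while all three vertices are in the same call. Given that a triangle is split in this way, each of its arcs is equally likely to be the reversed one. Reversing $i\to j$ changes the loss by $(r_t(x_i)-r_t(x_j))/L^2$, and these changes sum to zero around the triangle. ∎

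We also use the online gambling algorithm of Hazan, Kale and Shalev-Shwartz [21].

**Fact B.** *Given $N\ge2$ and $T$, there is a polynomial-time predictor with the following guarantee. In each of at most $T$ steps it receives distinct labels $a,b\in\{1,\dots,N\}$, outputs $p\in[-1,1]$, and observes $y\in\{-1,1\}$. For every sequence and every linear order on the labels,*

$$\sum y\,(s-p)=O\Big(\sqrt{NT\log^3N}\Big),$$

*where $s=1$ if the order puts $a$ before $b$, and $s=-1$ otherwise.*

We pass an outcome in $[-1,1]$ to this predictor by rounding it at random to $\pm1$ with the same mean.

### 3.2 Tie-and-Transfer Gradient Descent

Let $X\subset\mathbb R^d$. The method keeps a weight vector $w$, a matrix $S$, a list of documents called *prototypes*, and the predictor of Fact B. The matrix defines the norm

$$\|z\|_S=\sqrt{z^\top(I+S/\lambda)^{-1}z}.$$

We use three terms.

- A pair $(x,x')$ is a *far tie* if $|w\cdot(x-x')|\le1$ and $\|x-x'\|_S>\varepsilon$.
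- A document $x$ is *covered* if $\|x-c\|_S\le\varepsilon$ for some prototype $c$. Its *label* is the index of the first such prototype, capped at $N$.
- A pair is *eligible* if it is not a far tie and its documents are covered with different labels.

With $T\ge2$ and $\ell=\ln(1+T)$, the parameters are

$$\varepsilon=\Big(\frac{1024\,d^3M\ell^5}{\kappa^3T}\Big)^{1/8},\quad \lambda=\frac{32d\ell^2}{\kappa^2\varepsilon^2},\quad U=\frac{64d^2\ell^3}{\kappa^2\varepsilon^4},\quad H=2\sqrt U,\quad \pi=\frac{HM}{\varepsilon^2T},\quad N=\lceil2\pi T\rceil .$$

If $\varepsilon>1$, the bound below holds for any method. So assume $\varepsilon\le1$. Substituting gives

$$\pi\le1,\qquad \pi T\ge16\ell,\qquad HU\le\varepsilon^2T. \tag{1}$$

**Algorithm 1 (linear TTGD).** Start with $w=0$, $S=0$ and no prototypes. In each round, evaluate all conditions in the state at the start of the round, and let $z=x_1-x_2$.

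1. If $(x_1,x_2)$ is a far tie, probe it. Set $w\leftarrow w+yz$ and $S\leftarrow S+zz^\top$.
2. If $(x_1,x_2)$ is eligible, then with probability $\varepsilon$ probe it, and give the two labels and $y$ to the predictor.
3. If no probe is made, build a tournament and sort it. For $i<j$, put $j\to i$ if $(x_i,x_j)$ is eligible and the predictor would output $p<0$ on its labels. Otherwise put $i\to j$.
4. Independently, with probability $\pi$, make $x_1$ a prototype.

The vector $w$ is never used to order documents. Its purpose is to find directions along which relevance hardly changes, and the norm contracts these directions. Documents of different queries share feedback when they are close in the contracted norm.

### 3.3 Sublinear regret

This section answers RQ1. We state the theorem, then its assumptions, and then prove it.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 runs in time polynomial in $d$, $L$ and $T$, and for every $L\ge2$,*

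$$\mathrm{Reg}_T=O\Big(\kappa^{-3}\big(d^3M\ln^5(1+T)\big)^{1/8}\,T^{7/8}\Big).$$

**Assumption 1 (click signal).** Conditionally on everything that precedes its outcome, a probe of $(x,x')$ in round $t$ satisfies

$$\mathbb E[y]=\alpha\,\big(r_t(x)-r_t(x')\big)\quad\text{for some }\alpha\in[\kappa,1/\kappa].$$

The factor $\alpha$ may depend arbitrarily on the past, the query, the pair and the other candidates.

This is a quantitative form of PDGD's unbiasedness. The outcome $y=\mathit{click}(x)-\mathit{click}(x')$ is the preference that PDGD infers at the top two ranks, and under the user assumptions of [1] its mean has the correct sign. With finitely many relevance grades the upper bound on $\alpha$ is then automatic, and we add only that the signal does not vanish.

As another example, let $y$ be the click at rank 1, with sign $+$ if $x$ is shown there and $-$ otherwise. In the cascade, position-based and affine trust-bias models [8], that click has probability $a+b\,r_t$. Then $\alpha=b/2$, and the adversary may choose $a$ and $b\ge2\kappa$ anew for every query.

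**Assumption 2 (smoothed queries).** There is a fixed distribution $\nu$, unknown to the method, such that $D_t(E)\le M\nu(E)$ for all $t$ and all sets $E$.

For instance, each query may mix $M$ arbitrary topic distributions in its own proportions. The topics may have disjoint supports, and they need not be identifiable.

**Assumption 3 (linear relevance).** All documents have $\|x\|_2\le1/2$, and $r_t(x)=1/2+w^*\cdot x$ for a fixed $w^*$ with $\|w^*\|_2\le1$.

Query-specific increasing links with slopes bounded above and below can be absorbed into $\alpha$.

*Proof of Theorem 1.* The running time is clear. We bound the regret in four steps.

**Step 1: far ties are rare.** Each update in line 1 multiplies $\det(I+S/\lambda)$ by $1+\|z\|_S^2/\lambda\ge\exp(\varepsilon^2/(2\lambda))$. The determinant never exceeds $(1+T)^d$. Hence there are at most $2\lambda d\ell/\varepsilon^2=U$ such updates. Let $\phi_t$ be the probability that two independent draws from $D_t$ form a far tie at the start of round $t$. Then

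$$\mathbb E\sum_t\phi_t\le U. \tag{2}$$

Each update raises $\|w\|_2^2$ by at most $2|w\cdot z|+1\le3$. So $\|w\|_2\le\sqrt{3U}$ throughout.

**Step 2: the learned norm controls relevance.** Let $m$ denote the conditional mean of an outcome. Over the updates in line 1, $\sum(m-y)\,w^*\cdot z$ is a martingale. It has at most $U$ increments, each confined to an interval of length $2$. By the maximal Azuma–Hoeffding inequality, it stays below $\sqrt{2U\ell}$ with probability at least $1-1/T$. Assumption 1 gives $m\,w^*\cdot z\ge\kappa(w^*\cdot z)^2$. On this event, at all times,

$$\kappa\,w^{*\top}Sw^*\le w^*\cdot w+\sqrt{2U\ell}\le4\sqrt{U\ell}=\kappa\lambda .$$

Cauchy–Schwarz then gives

$$|w^*\cdot z|\le\sqrt2\,\|z\|_S\quad\text{for all }z. \tag{3}$$

By (1) and a Chernoff bound, the number of prototypes exceeds $N$ with probability at most $e^{-\pi T/3}\le1/T$. Call a round *good* if, at its start, (3) holds and there are at most $N$ prototypes. The expected number of other rounds is at most $2$.

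**Step 3: most documents are covered.** Let $a_t$ be the $D_t$-mass of the uncovered documents at the start of round $t$. The function $\lfloor w\cdot x\rfloor$ takes at most $\sqrt{3U}+2\le H$ values. By Cauchy–Schwarz, two independent draws from $D_t$ are both uncovered and share this value with probability at least $a_t^2/H$. Such a pair is either a far tie or within distance $\varepsilon$. Therefore

$$\mathbb E_{x\sim D_t}\,D_t\big(\{x'\text{ uncovered}:\|x-x'\|_S\le\varepsilon\}\big)\ge a_t^2/H-\phi_t .$$

The norm only decreases, so covered documents stay covered. By Assumption 2, line 4 raises the $\nu$-mass of the covered set by at least $\pi(a_t^2/H-\phi_t)/M$ in conditional expectation. That mass is at most $1$. Using (1) and (2),

$$\mathbb E\sum_ta_t^2\le H\Big(\frac M\pi+U\Big)\le2\varepsilon^2T,\qquad\text{so}\qquad \mathbb E\sum_ta_t\le\sqrt2\,\varepsilon T. \tag{4}$$

**Step 4: covered documents are ordered well.** Order the labels by decreasing relevance of their prototypes, breaking ties by index and putting unused labels last. The relative order $s$ of two labels is fixed as soon as both exist.

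Consider a probe in line 2, with prediction $p$ and $\Delta=w^*\cdot(x_1-x_2)$. Let $W$ be the event $p\Delta\le0$, which includes every case in which line 3 would misorder the pair. Then

$$m\,(\operatorname{sign}\Delta-p)=|m|\,(1-p\operatorname{sign}\Delta)\ge\kappa|\Delta|\,\mathbf 1_W .$$

In a good round, $s\ne\operatorname{sign}\Delta$ implies $|\Delta|\le3\varepsilon$ by (3), and hence $|m|\le3\varepsilon/\kappa$. Thus

$$\kappa|\Delta|\,\mathbf 1_W\le m\,(s-p)+6\varepsilon/\kappa+2\cdot\mathbf 1\{\text{round not good}\}.$$

Both $s$ and $p$ are determined before the outcome, so Fact B bounds the expected sum of $m(s-p)$. Eligible pairs are probed with probability $\varepsilon$. Dividing by $\kappa\varepsilon$ gives

$$\mathbb E\sum_t|\Delta|\,\mathbf 1\{\text{eligible},W\}\le\frac{O(\sqrt{NT\ell^3})}{\kappa\varepsilon}+\frac{6\varepsilon T}{\kappa^2}+\frac4\kappa=O\Big(\frac{\varepsilon T}{\kappa^2}\Big). \tag{5}$$

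The last step uses $N=O(dM\ell^{3/2}/(\kappa\varepsilon^4))$, which gives $\sqrt{NT\ell^3}=O(\kappa\varepsilon^2T)$.

Given the past and $D_t$, every pair $(x_i,x_j)$ with $i<j$ has the same law as $(x_1,x_2)$. So (5) bounds the tournament's loss on eligible pairs. An ineligible pair is a far tie, contains an uncovered document, or has equal labels. In a good round, equal labels imply $|\Delta|\le3\varepsilon$. By (2) and (4), ineligible pairs cost $O(U+\varepsilon T)$ in total. The expected number of probes is at most $U+\varepsilon T$, and $U\le\varepsilon T$ by (1).

With Fact A we obtain $\mathrm{Reg}_T=O(\varepsilon T/\kappa^2)$, which implies the stated bound. ∎

## 4 Non-linear Models

Algorithm 1 relies on finite dimension and on equally relevant documents having equal scores. Neither holds for a rich model with graded relevance, where one grade may span a wide range of scores and the grade boundaries may move with the query. To answer RQ2 we replace the learned norm by a test: *can the model be trained to order two pairs of groups in opposite directions?* If it cannot, feedback transfers between them.

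### 4.1 Transfer by training

Let $\mathcal F$ be a class of functions $X\to[-1,1]$ that contains the zero function. An *online learner with constant $C\ge1$* is a deterministic algorithm that is given a horizon $n$. In step $i$ it outputs $f_i\in\mathcal F$ and then receives a reward of the form

$$G_i(f)=\sum_jy_j\big(f(x_j)-f(x_j')\big),\qquad\sum_j|y_j|\le1 .$$

It guarantees $\sum_{i\le n}\big(G_i(f)-G_i(f_i)\big)\le C\sqrt n$ for every $f\in\mathcal F$. These rewards are linear in $f$, so no ranking-loss oracle is involved.

The parameters are defined afresh in this section. Given an accuracy $\varepsilon\in(0,1/2]$ and a margin $\gamma\in(0,1]$, put

$$N=2\Big\lceil\frac{M^2}\varepsilon\Big\rceil,\quad \xi=\frac{\kappa^2\varepsilon^2}{8N},\quad \theta=\frac{\gamma\xi}2,\quad \beta=\frac{\xi\theta}{96N},\quad \zeta=\frac{\beta\xi}4,\quad h=\frac{\kappa\gamma\zeta^2}2,$$

$$H=\Big\lceil\frac2h\Big\rceil+2,\qquad n_0=\Big\lceil\Big(\frac{16CN}\theta\Big)^2\Big\rceil+1,\qquad k=\Big\lceil\Big(\frac{64CN}{\theta\varepsilon}\Big)^2\Big\rceil .$$

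Let $J$ be the least positive integer with $H^2N(\Gamma+1)\le\kappa\varepsilon^3J$, where $\Gamma=6\sqrt J\ln(2J)$.

**Bins and blocks.** Time is divided into $n=\lfloor T/J\rfloor$ epochs of $J$ rounds. During an epoch the model $f$ is fixed. It divides each candidate list into at most $H$ *bins* by the index $\lfloor f(x)/h\rfloor$. A *block* $e=(A,B)$ is a pair of nonempty bins of one list, with indices $a>b$. Its *type* is $(a,b)$. Its *mass* $\pi_t(e)=2|A||B|/L^2$ is the probability that two independent uniform candidates fall in $A$ and $B$, in either order.

**The transfer test.** Let $e=(A,B)$ and $e'=(A',B')$ be blocks of the same type and epoch. Let $Z$ be the equal mixture of the uniform distributions on $A\times B$ and on $B'\times A'$.

$\mathrm{Test}(e,e')$ runs a fresh online learner for $n_0$ steps. It *succeeds* as soon as an output $v$ satisfies $Z(\Delta v\le\theta/2)\le1/(4N)$. Otherwise the step's reward is

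$$G(f')=\mathbb E_Z\big[\mathbf 1\{\Delta v\le\theta/2\}\,\Delta f'\big].$$

The blocks are *linked*, written $e\sim e'$, if neither $\mathrm{Test}(e,e')$ nor $\mathrm{Test}(e',e)$ succeeds. Blocks of different types are never linked. The test uses no clicks.

**Voting.** Every stored block $c$ carries two weights, $W(c,1)$ and $W(c,-1)$. The prediction for a block $e$ is

$$p(e)=\frac{\sum_{c\sim e}\sum_{s=\pm1}s\,W(c,s)}{\sum_{c\sim e}\sum_{s=\pm1}W(c,s)},$$

with $p(e)=0$ if no stored block is linked to $e$.

**Algorithm 2 (general TTGD).** At the start of an epoch, take the next model $f$ from a main online learner with horizon $n$, and empty the store. In each round do one of the following.

1. With probability $\varepsilon$, make a *tie probe*. Pick a uniform candidate $x$ and a uniform $x'$ from its bin, and probe $(x,x')$.
2. With probability $\varepsilon$, attempt a *vote probe*. Select each block $e=(A,B)$ with probability $\pi_t(e)$, and rank arbitrarily if none is selected. Probe a uniform pair in $A\times B$. For all stored $c\sim e$ and $s=\pm1$, multiply $W(c,s)$ by $1+y(s-p(e))/(4\sqrt J)$. Then store $e$ with both weights equal to $1$.
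3. Otherwise, sort the tournament that puts $A$ before $B$ exactly when $p((A,B))\ge0$. Pairs within a bin are ordered by index.

At the end of the epoch, give the main learner the reward $G(f')=J^{-1}\sum y\,\Delta f'$, summed over the epoch's tie probes. Rounds after the last full epoch are ranked arbitrarily.

### 4.2 Regret for general model classes

**Theorem 2.** *Let $\mathcal F$ have an online learner with constant $C$, and let Assumptions 1, 2 and 4 hold. If*

$$L\ge2kH/\varepsilon\qquad\text{and}\qquad T\ge J\big\lceil(C/(\varepsilon h))^2\big\rceil,$$

*then Algorithm 2 has $\mathrm{Reg}_T\le5\varepsilon T$. Both thresholds are polynomial in $C$, $M$, $1/\gamma$, $1/\kappa$ and $1/\varepsilon$. The number of learner steps and other operations per round is polynomial in these quantities and $L$.*

**Assumption 4 (correct order within each query).** There is a fixed $u\in\mathcal F$ such that, in every round and for all candidates $x,x'$,

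$$r_t(x)>r_t(x')\ \Longrightarrow\ u(x)-u(x')\ge\gamma\big(r_t(x)-r_t(x')\big).$$

This replaces Assumption 3. It places no condition on equally relevant documents, or on documents of different queries.

For a bin $A$ of round $t$, let $\sigma(A)$ be the mean of $|\Delta r_t|$ over $A\times A$, and put $\sigma_t=\sum_A|A|\sigma(A)/L$. For a block $e=(A,B)$, let $g(e)$ be the mean of $\Delta r_t$ over $A\times B$, and put $\sigma(e)=\sigma(A)+\sigma(B)$. The triangle inequality and the definition of $\pi_t$ give

$$\mathbb E_{A\times B}|\Delta r_t-g(e)|\le\sigma(e),\qquad\sum_e\pi_t(e)\sigma(e)\le2\sigma_t. \tag{6}$$

A block is *clean* if $\sigma(e)\le\beta$. We write $\mathrm{Avg}$ for the expected average over the $nJ$ rounds of the full epochs.

The first lemma says that the model's ties are true ties.

**Lemma 3.** $\mathrm{Avg}\,\sigma_t\le\zeta$.

*Proof.* For a tie probe we have $|\Delta f|\le h$. Assumptions 1 and 4 therefore give $\mathbb E[y(\Delta u-\Delta f)]\ge\kappa\gamma(\Delta r_t)^2-h$. Over the choice of the pair, $|\Delta r_t|$ has mean $\sigma_t$. The main learner's guarantee against $u$, with Jensen's inequality, yields

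$$\varepsilon n\,\mathrm{Avg}\,(\kappa\gamma\sigma_t^2-h)\le C\sqrt n .$$

Since $C/(\varepsilon\sqrt n)\le h$, we get $\mathrm{Avg}\,\sigma_t^2\le2h/(\kappa\gamma)=\zeta^2$. ∎

The next lemma says that the test never transfers feedback between clean blocks of clearly opposite order.

**Lemma 4.** *If $e,e'$ are clean, $g(e)\ge\xi$ and $g(e')\le-\xi$, then they are not linked.*

*Proof.* We may assume that they have the same type. By (6) and Markov's inequality, a pair drawn from $Z$ has relevance difference at least $\xi/2$ in its own round, except with probability $2\beta/\xi$. Assumption 4 gives $Z(\Delta u<\theta)\le2\beta/\xi=\theta/(48N)$.

Suppose $\mathrm{Test}(e,e')$ does not succeed. On a pair with $\Delta v\le\theta/2$, we have $\Delta u-\Delta v\ge\theta/2-3\cdot\mathbf 1\{\Delta u<\theta\}$. So every step satisfies

$$G(u)-G(v)\ge\frac\theta2\cdot\frac1{4N}-\frac{3\theta}{48N}=\frac\theta{16N}.$$

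Then $n_0\theta/(16N)\le C\sqrt{n_0}$, contradicting the choice of $n_0$. ∎

We now show that links are plentiful. Fix an epoch and let $X_a=\{x:\lfloor f(x)/h\rfloor=a\}$. For a block $e=(A,B)$ of type $(a,b)$ in round $t$, let $P_e=D_t(\cdot\mid X_a)\times D_t(\cdot\mid X_b)$, and let $\hat P_e$ be uniform on $A\times B$. Call $e$ *regular* if both of the following hold:

$$D_t(X_a)D_t(X_b)\ge\varepsilon\,\nu(X_a)\nu(X_b), \tag{7}$$

$$\hat P_e(s\Delta v\le\theta/2)\ge P_e(s\Delta v\le0)-\frac1{8N}\quad\text{for all }v\in\mathcal F,\ s=\pm1. \tag{8}$$

**Lemma 5.** *In every round, the expected total mass of irregular blocks is at most $3\varepsilon$.*

*Proof.* Condition on the past and on $D_t$. Summing over pairs of bin indices shows that blocks violating (7) have expected mass at most $\varepsilon$. At most $kH$ candidates lie in bins of size below $k$. Blocks that use such a bin have mass at most $2kH/L\le\varepsilon$.

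Now condition also on the bin index of every candidate, and take a block whose bins both have size at least $k$. Its documents are independent draws from the two conditional distributions. Let $\psi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[\theta/2,\infty)$, and be linear in between. Put

$$Y_s=\sup_{v\in\mathcal F}\Big(\mathbb E_{P_e}\psi(s\Delta v)-\mathbb E_{\hat P_e}\psi(s\Delta v)\Big).$$

We have $Y_s\ge0$ because $0\in\mathcal F$. If (8) fails, then $Y_s>1/(8N)$ for some $s$.

The distribution $\hat P_e$ is the average of the uniform distributions on all $k$-edge matchings between $A$ and $B$. Each such matching consists of $k$ independent draws $z_1,\dots,z_k$ from $P_e$. Jensen's inequality, symmetrization and contraction [26, Lemmas 26.2 and 26.9] give

$$\mathbb EY_s\le\frac4{\theta k}\,\mathbb E\sup_{v\in\mathcal F}\sum_{i=1}^k\chi_i\,\Delta v(z_i),$$

where the $\chi_i$ are independent uniform signs. An online learner given the rewards $\chi_i\Delta v(z_i)$ earns zero in expectation, so the expected supremum is at most $C\sqrt k$. By Markov's inequality, (8) fails with probability at most $64CN/(\theta\sqrt k)\le\varepsilon$. ∎

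**Lemma 6.** *Among any $N$ regular blocks of the same type and epoch, two are linked.*

*Proof.* By Assumption 2 and (7), each $P_e$ has a density $q_e\le M^2/\varepsilon\le N/2$ with respect to the common distribution $\nu(\cdot\mid X_a)\times\nu(\cdot\mid X_b)$. Since $\int(\sum_eq_e)^2\ge N^2$ and $\sum_e\int q_e^2\le N^2/2$, some $e\ne e'$ have $\int q_eq_{e'}\ge1/2$. It follows that $\int\min(q_e,q_{e'})\ge1/N$.

Hence every $v\in\mathcal F$ satisfies $P_e(\Delta v\le0)+P_{e'}(-\Delta v\le0)\ge1/N$. By (8),

$$Z(\Delta v\le\theta/2)\ge\frac1{2N}-\frac1{8N}>\frac1{4N}.$$

So $\mathrm{Test}(e,e')$ cannot succeed. By symmetry, neither can $\mathrm{Test}(e',e)$. ∎

The bound $N$ does not depend on the bin width $h$, because all blocks of an epoch are cut by the same model. This allows us to make the bins pure to a precision far finer than $1/N$, which the next lemma needs.

Call a block *strong* if it is regular, clean and has $|g(e)|\ge\varepsilon$. Call it *missed* if it is strong and $g(e)p(e)\le0$. Let $\mu_t$ be the total mass of missed blocks in round $t$.

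**Lemma 7.** $\mathrm{Avg}\,\mu_t\le2\varepsilon$.

*Proof.* Fix an epoch. By the definition of $p$, a multiplicative update preserves the total weight. All weights stay positive, so none exceeds $2J$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, every stored $c$ and sign $s$ satisfy

$$\sum_{\text{later vote probes with }e\sim c}y\,(s-p(e))\le4\sqrt J\ln(2J)+\sqrt J\le\Gamma. \tag{9}$$

For the analysis, go through the stored strong blocks in order of arrival. Call one an *anchor* if it is not linked to an earlier anchor with the same sign of $g$. By Lemma 6 there are at most $N$ anchors per type and sign, and so at most $H^2N$ in all.

Consider a vote probe of a block $e$ that is linked to an earlier anchor of sign $s$. Assumption 1 gives $\mathbb E[sy]\ge\kappa(s\Delta r_t)_+-(s\Delta r_t)_-/\kappa$ for each pair. Averaging over the block and using (6),

$$\mathbb E[sy\mid\text{past},e]\ge\kappa\,(sg(e))_+-\frac{(sg(e))_-+\sigma(e)}\kappa .$$

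If $e$ is clean, then $(sg(e))_-\le\xi$ by Lemma 4. If it is not, then $(sg(e))_-\le1\le\sigma(e)/\beta$. Since $y(s-p)=sy(1-sp)$ and $0\le1-sp\le2$,

$$\mathbb E[y(s-p(e))\mid\text{past},e]\ge\kappa\,(sg(e))_+\big(1-sp(e)\big)-\frac2\kappa\Big(\xi+\frac{2\sigma(e)}\beta\Big). \tag{10}$$

The first term on the right is nonnegative. A missed block that does not become an anchor is linked to an earlier anchor of its own sign, and for that anchor the first term is at least $\kappa\varepsilon$. Every block is linked to at most $2N$ anchors.

Sum (9) over the anchors, each with its own sign, and take expectations. Links and earlier anchors are determined before the outcome, so (10) applies. We obtain

$$\kappa\varepsilon\,\mathbb E\,\#\{\text{vote probes of missed blocks}\}\le H^2N(\Gamma+1)+\frac{4N}\kappa\,\mathbb E\sum_{\text{vote probes}}\Big(\xi+\frac{2\sigma(e)}\beta\Big).$$

Block $e$ is probed with probability $\varepsilon\pi_t(e)$. Sum over the epochs, divide by $\kappa\varepsilon^2nJ$, and apply (6) and Lemma 3:

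$$\mathrm{Avg}\,\mu_t\le\frac{H^2N(\Gamma+1)}{\kappa\varepsilon^2J}+\frac{4N}{\kappa^2\varepsilon}\Big(\xi+\frac{4\zeta}\beta\Big)\le2\varepsilon .\qquad∎$$

**Lemma 8.** *The tournament of line 3 has average expected loss at most $7\varepsilon/2$.*

*Proof.* Pairs within bins contribute at most $\sigma_t/2$. By (6), a block given orientation $s$ contributes at most $\frac12\pi_t(e)\big((sg(e))_-+\sigma(e)\big)$. We always have $(sg(e))_-\le1$, and $(sg(e))_-\le\varepsilon$ unless $e$ is irregular, not clean, or missed. Blocks that are not clean have mass at most $2\sigma_t/\beta$. By Lemmas 3, 5 and 7, the average loss is at most

$$\tfrac12\big(3\zeta+\varepsilon+3\varepsilon+2\zeta/\beta+2\varepsilon\big)\le7\varepsilon/2 .\qquad∎$$

*Proof of Theorem 2.* By Fact A and Lemma 8, the rounds that use line 3 cost at most $7\varepsilon T/2$. Lines 1 and 2 are used with probability $2\varepsilon$ and cost at most $1/2$ per round, which adds $\varepsilon T$. Fewer than $J\le\varepsilon T$ rounds follow the last epoch, which adds at most $\varepsilon T/2$. The total is $5\varepsilon T$.

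Each round runs at most $H^2J$ tests, of at most $n_0$ steps on at most $L^2$ pairs. All parameters are polynomial by their definitions. ∎

### 4.3 Kernels and neural networks

**Corollary 9.** *Under the conditions of Theorem 2, Algorithm 2 runs in polynomial time with $C=2$ if $u$ is either*

1. *a function in the unit ball of the Hilbert space of a known, efficiently computable kernel with $K(x,x)\le1$, or*
2. *a network $u(x)=\sum_jc_j\,\mathrm{sigmoid}(w_j\cdot x)$ of any width, with $\|x\|_2\le1$, $\|w_j\|_2\le1$ and $\sum_j|c_j|\le1$.*

*In both cases the thresholds on $L$ and $T$ do not depend on the dimension.*

*Proof.* In the first case the rewards have gradients of norm at most $2$. Projected online gradient ascent started at zero [27] therefore has regret at most $2\sqrt n$.

For the second case we use the kernel embedding of [28]. Let $K(x,x')=1/(2-x\cdot x')=\sum_{i\ge0}2^{-i-1}(x\cdot x')^i$. The Taylor coefficients $b_i$ of $\mathrm{sigmoid}(a)=\frac12+\frac12\tanh(a/2)$ satisfy $|b_i|\le2^{-i-1}$. So each hidden unit has squared norm at most $\sum_i2^{i+1}b_i^2\le1$, and $u$ falls under the first case. ∎

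## 5 Results and Analysis

### 5.1 How much smoothness is needed

Any fixed sequence $D_1,\dots,D_T$ satisfies Assumption 2 with $M=T$, by taking $\nu$ to be its average. Theorem 1 gives regret $\mathrm{poly}(d,1/\kappa)\,\tilde O(T^{1-\delta/8})$ as soon as $M\le T^{1-\delta}$. To answer RQ3, we show that the endpoint $M=T$ contains a problem believed to be hard.

In the *large-margin Massart problem*, examples $(z,y)$ are i.i.d., with $\|z\|_2\le1$ and $|w^*\cdot z|\ge\tau$ for a unit vector $w^*$. The label is $\operatorname{sign}(w^*\cdot z)$, flipped with probability $\eta(z)\le\eta<1/2$.

**Proposition 10.** *Suppose a polynomial-time method guarantees $\mathrm{Reg}_T\le\varepsilon T$ under Assumptions 1–3 with $M=T$, for some $T$ and $L\ge2$ polynomial in $d$, $1/\kappa$ and $1/\varepsilon$. Then the large-margin Massart problem can be solved to expected excess error $\varepsilon'$, by a randomized classifier, in time polynomial in $d$, $1/\tau$, $1/(1-2\eta)$ and $1/\varepsilon'$.*

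*Proof.* Given examples $(z_t,y_t)$, let $D_t$ be uniform on $\{z_t/2,-z_t/2\}$. Answer a probe of $(z_t/2,-z_t/2)$ with $y_t$, the reverse probe with $-y_t$, and a probe of equal documents with $0$. Conditionally on $z_1,\dots,z_T$, Assumptions 2 and 3 hold with $M=T$. Assumption 1 holds with $\kappa=\min(\tau,1-2\eta)$, because $\alpha=(1-2\eta(z_t))/|w^*\cdot z_t|$.

Choose $t$ uniformly and run the first $t-1$ rounds. To classify a new $z$, simulate round $t$ with $z$ in place of $z_t$. Choose a uniform pair of distinct indices, condition their candidates on being different, and predict $+1$ if the one equal to $z/2$ is ranked higher.

If this rule disagrees with $\operatorname{sign}(w^*\cdot z)$ with probability $q$, then

$$\frac{\mathrm{Reg}_T}T\ge\frac1{L^2}\binom L2\cdot\frac12\cdot\tau q\ge\frac{\tau q}8 .$$

The excess error is at most $q$. Taking $\varepsilon=\tau\varepsilon'/8$ completes the proof. ∎

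Assumption 3 is a special case of Assumption 4, so the same barrier applies to dropping smoothness from Corollary 9. The barrier is conditional. Superpolynomial statistical-query lower bounds are known for the Massart problem [10, 12], including with a margin, as discussed in [13]. The cryptographic lower bound of [11] is stated without a margin.

### 5.2 Ranking metrics

Consider a metric $\sum_ic_i\,r_t(R_i)$ with $1\ge c_1\ge\dots\ge c_L\ge0$, such as DCG at any cutoff with gains $r_t$. Sorting a ranking by adjacent swaps corrects each inverted pair once, and each swap gains at most that pair's relevance difference. The regret in this metric is therefore at most $L^2\,\mathrm{Reg}_T$. For fixed $L$, the rate of Theorem 1 carries over to all such metrics.

Theorem 2 needs $L$ to grow as $\varepsilon$ shrinks, so it controls a top fraction of the list rather than a fixed number of ranks. Suppose the top $K$ documents fall short of the best possible total relevance by $b$, and differ from an ideal top $K$ in $j\ge b$ documents. The $j^2$ pairs of a wrongly included and a wrongly excluded document contribute $jb\ge b^2$ to $L^2\,\mathrm{loss}_t$. Hence, on average, the mean relevance of the top $K$ is within $(L/K)\sqrt{5\varepsilon}$ of the ideal.

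### 5.3 Limitations

We do not claim that the exponent $7/8$ is optimal, and the polynomials in Theorem 2 have high degree. Both methods need valid bounds on $M$ and $\kappa$, and the second also needs one on $\gamma$. They rank with stored examples, so their output is not a single scoring function from the model class. Both assume that the class contains a correct ranker and that candidates are independent given the query.

## 6 Conclusion

We have shown that the pairwise signal behind PDGD supports polynomial-time learning when its strength is adversarial within fixed bounds and the queries are smoothed. Gradient steps on ties group the documents of each query, and a transfer step lets different queries share feedback on the order of these groups.

For linear relevance, regret is sublinear for every list length whenever $M\le T^{1-\delta}$ (RQ1). For any model class with an online learner and a correct ranker with a margin, polynomially many queries and candidates give any desired average regret (RQ2). At $M=T$, the problem is at least as hard as learning large-margin Massart halfspaces to optimal error (RQ3).

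Future work could determine the best exponent of $T$ attainable in polynomial time, and whether graded relevance can be learned with a constant number of candidates per query.
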